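# When Does Kullback-Leibler Model Averaging Dominate Mallows Model Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Kullback-Leibler model average (KLMA) estimator differs from the Mallows model average (MMA) estimator in one respect: its penalty divides the residual sum of squares by $\nu-2$ instead of by the residual degrees of freedom $\nu$. This paper determines when that change lowers the risk, for nested least squares fits that add one regressor at a time and homoscedastic normal errors. Suppose that the mean lies in the model with $k\ge1$ optional regressors and that the largest model has $r\ge1$ more. For every full-rank design and every $\nu\ge3$, KLMA has the smaller risk at all coefficient values if and only if, up to absolute constants, $r$ exceeds $k^{2/3}+k\nu^{-1/2}$. This holds for both squared error and Kullback-Leibler risk. We find the corresponding condition for every divisor between $\nu/3$ and $\nu-2$. In the simulation design of Hansen (2007), with coefficients proportional to $j^{-\alpha-1/2}$ and about $3n^{1/3}$ models, KLMA is better for all large $n$ if $\alpha>(1+\sqrt{13})/4$, and worse for all large $n$ if $0<\alpha<(1+\sqrt{13})/4$.

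*Key words and phrases:* Dominance, excess degrees of freedom, isotonic regression, Kullback-Leibler distance, model averaging.

## 1. Introduction

Least squares model averaging chooses its weights by minimizing an estimate of risk. The MMA estimator of Hansen (2007) uses an unbiased estimate of squared error. Motivated by the corrected AIC of Hurvich and Tsai (1989), Zhang, Zou and Carroll (2015) used an exactly unbiased estimate of the expected Kullback-Leibler (KL) distance instead. Their KLMA criterion is Hansen's criterion with the divisor $n-m$ replaced by $n-m-2$, where $m$ is the size of the largest model. KLMA won in most of their simulations, and they attributed its small sample advantage to exact unbiasedness.

Unbiasedness at each fixed weight vector, however, does not order the risks of the minimizers. With two nested candidates both estimators are positive-part Stein rules, and the calculation of James and Stein (1961) points to the divisor $n-m+2$, a correction in the opposite direction. It is therefore natural to ask when subtracting two helps, and why.

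Existing theory does not answer this question. Asymptotic optimality (Hansen (2007), Wan, Zhang and Zou (2010)) is shared by the two estimators. The finite sample oracle inequalities of Peng, Li and Yang (2025) and Peng (2026) bound risks from above, and so cannot give the sign of a difference. The dominance theorems of Hansen (2014) and Zhang, Ullah and Zhao (2016) compare MMA with unrestricted least squares, and require regressors to enter in groups. Heavier penalties have been studied by Zhang et al. (2020) and Xu and Zhang (2024), through first-order asymptotics. To our knowledge, no earlier result identifies when one Mallows-type average of many models uniformly improves on another.

This paper gives such a result for nested models. An exact identity shows that the comparison depends on two kinds of overfitting: that of averaging with the Mallows penalty, and that of model *selection* with half of this penalty. With $k$ useful regressors and $r$ redundant ones, the former can be of order $k^{1/3}$, while the latter is at least of order $r^{1/2}$. Accounting for the estimated variance gives the threshold $k^{2/3}+k(n-m)^{-1/2}$ for $r$. Thus, when $k$ and $n-m$ are large, a vanishing fraction of redundant regressors makes KLMA better than MMA, whatever the other coefficients are.

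Several of our tools are known. The reduction to monotone shrinkage and isotonic regression goes back to Beran and Dümbgen (1998); see also Ma, Foster and Stine (2015), Chen, Klusowski and Tan (2023), and Peng (2024). Hansen (2014) applied Stein's lemma to nested averages. Excess degrees of freedom were studied by Tibshirani and Rosset (2019), and half of the Mallows penalty is the minimal penalty of Birgé and Massart (2007). Our cube-root bounds follow the pattern of those for isotonic regression in Meyer and Woodroofe (2000) and Zhang (2002). The contribution here is the risk comparison.

Section 2 gives the identity and the finite sample dominance conditions. Section 3 treats polynomially decaying coefficients, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Risk Comparison for Nested Models

Let
$$y=\mu+e,\qquad e\sim \mathrm{Normal}(0,\sigma^2I_n),$$
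and let $X$ be a fixed $n\times m$ matrix of rank $m$, with $\nu=n-m\ge3$. Its first $m-p$ columns, possibly none, belong to every candidate. For $s=0,\ldots,p$, model $s$ also contains the next $s$ columns. Write $\mathcal M_s$ for its column space and $P_{(s)}$ for the projection on that space. For $w$ in the unit simplex let $P(w)=\sum_sw_sP_{(s)}$, and put $\mathrm{RSS}=\|y-P_{(p)}y\|^2$.

For $0\le d<\nu$, let $\widehat\mu_d=P(\widehat w_d)y$, where $\widehat w_d$ minimizes
$$\|y-P(w)y\|^2+\frac{2\,\mathrm{RSS}}{\nu-d}\,\mathrm{trace}\{P(w)\}.\tag{2.1}$$
MMA is $\widehat\mu_0$ and KLMA is $\widehat\mu_2$. We consider the two risks
$$E\frac{\|\widehat\mu_d-\mu\|^2}{\sigma^2}\qquad\text{and}\qquad(\nu-2)\,E\frac{\|\widehat\mu_d-\mu\|^2}{\mathrm{RSS}}.\tag{2.2}$$
If $\widehat\sigma^2$ is any fixed positive multiple of RSS, the expected KL distance of the fit $\mathrm{Normal}(\widehat\mu_d,\widehat\sigma^2I_n)$ is an increasing affine function of the second risk, with coefficients free of $d$. We therefore call it the KL risk.

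Let $\Delta_d$ be the risk of $\widehat\mu_d$ minus that of MMA. **Every statement about $\Delta_d$ holds for both risks.** Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from one occurrence to the next.

Let $v_j$ be a unit vector in $\mathcal M_j$ orthogonal to $\mathcal M_{j-1}$, and set
$$\theta_j=v_j^{\mathrm T}\mu/\sigma,\quad \epsilon_j=v_j^{\mathrm T}e/\sigma,\quad z_j=\theta_j+\epsilon_j,\quad \eta_j=\epsilon_jz_j-1 .$$
Let $\widehat g_1\ge\cdots\ge\widehat g_p$ be the nonincreasing least squares fit to $z_1^2,\ldots,z_p^2$. For $\lambda>0$, define
$$G(\lambda)=E\sum_j\frac{\lambda}{\widehat g_j}1\{\widehat g_j>\lambda\},\quad
D(\lambda)=E\sum_j\eta_j\Big(1-\frac\lambda{\widehat g_j}\Big)_+,\quad
N(\lambda)=E\sum_j\eta_j1\{\widehat g_j>\lambda\}.$$

Finally, put $\omega=\log\{\nu/(\nu-d)\}$ and $\Lambda=e^YU$. Here $Y$ is uniform on $[0,\omega]$ and $U\sim\chi^2_q/\nu$, independently of each other and of the data. We take $q=\nu$ for squared error and $q=\nu-2$ for the KL risk.

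**Theorem 1.** *If $\mu\in\mathcal M_p$ and $0<d<\nu$, then*
$$\Delta_d=2\omega\,E\{(\Lambda-1)G(\Lambda)+D(\Lambda)-N(\Lambda)\}.\tag{2.3}$$

**Remark 1.** The quantity $D(\lambda)$ is the excess degrees of freedom of averaging with penalty $2\lambda\sigma^2$ per parameter. For those weights it equals $-E\{c(\widehat w)\}/\sigma^2$, in the notation of Remark 2 of Zhang, Zou and Carroll (2015). The quantity $N(\lambda)$ is the excess degrees of freedom of selection with penalty $\lambda\sigma^2$. So, with known variance, a slight increase in the Mallows penalty helps if $N(1)>D(1)$ and hurts if $N(1)<D(1)$.

For $k+r=p$ and $x=d/\nu$, define
$$A=xk^{1/3}+x^2k,\qquad B=\log(1+x\sqrt r)+\frac r\nu\min(1,x\sqrt\nu).$$
Our main result identifies $A$ as the worst-case cost of the correction and $B$ as its guaranteed benefit.

**Theorem 2.** *If $k,r\ge1$ and $2\le d\le2\nu/3$, then*
$$cA-CB\le\sup_{\mu\in\mathcal M_k}\Delta_d\le CA-cB.$$

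Hence $\widehat\mu_d$ dominates MMA on $\mathcal M_k$ when $B/A$ exceeds one absolute constant, and fails to do so when $B/A$ is below another. The first $k$ coefficients need be neither ordered nor bounded.

For KLMA the condition simplifies, and the last $r$ coefficients need not vanish exactly. Let $\delta_k=\sum_{j>k}\theta_j^2$.

**Theorem 3.** (i) *Let $k,r\ge1$ and $r_*=k^{2/3}+k\nu^{-1/2}$. If $r\ge Cr_*$, then $\sup_{\mu\in\mathcal M_k}\Delta_2<0$. If $r\le cr_*$, then $\Delta_2>0$ for some $\mu\in\mathcal M_k$.*

(ii) *For every $\mu\in\mathcal M_p$ and $1\le k\le p$, with $r=p-k$,*
$$-C\Big(\sqrt p+\frac p{\sqrt\nu}\Big)\le\nu\Delta_2\le C\Big(k^{1/3}+\frac k\nu+\delta_k\Big)-c\Big(\sqrt r+\frac r{\sqrt\nu}\Big).$$

**Remark 2.** The number $\delta_k$ is the noncentrality of the $F$ statistic for the last $r$ regressors. For $\nu\ge5$, the null standard deviation of $rF$ is of order $\sqrt r+r/\sqrt\nu$. When $r\ge Cr_*$, KLMA therefore remains better as long as the noncentrality is below a fixed fraction of that standard deviation.

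**Remark 3.** For $p\ge C$, the largest possible loss and gain from using KLMA are
$$\sup_{\mu\in\mathcal M_p}\Delta_2\asymp\frac{p^{1/3}}\nu+\frac p{\nu^2},\qquad
\sup_{\mu\in\mathcal M_p}(-\Delta_2)\asymp\frac{p^{1/2}}\nu+\frac p{\nu^{3/2}}.$$
To see this, use Theorem 2 with $r=1$, and Theorem 3(ii) with $k=p$ and $k=1$. Neither estimator dominates on the whole of $\mathcal M_p$. As $p$ and $\nu$ grow, however, the most KLMA can lose becomes negligible relative to the most it can gain.

## 3. The KLMA Estimator under a Decaying Coefficient Setting

We now let every candidate be misspecified. Consider the design of Hansen (2007), which is Example 2 of Zhang, Zou and Carroll (2015):
$$y=\sum_{j=1}^\infty\beta_jX_j+e,\qquad\beta_j=\beta_1j^{-\alpha-1/2},\quad\beta_1\ne0,\quad\alpha>0.\tag{3.1}$$
Here $X_1$ is a vector of ones, and $e,X_2,X_3,\ldots$ are independent $\mathrm{Normal}(0,I_n)$ vectors. The candidates contain the first $1,\ldots,m$ regressors. The expectations in (2.2) now also average over the regressors.

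**Theorem 4.** *In model (3.1), let $\gamma=2\alpha+1$ and $m\asymp n^a$ with $0<a<1$. The following hold for all large $n$, with constants that may depend on $\alpha$, $\beta_1$ and the sequence $m$.*

(i) *If $a\gamma<1$, then $\Delta_2>0$.*

(ii) *If $a\gamma\ge1$ and $\alpha\ge1/2$, then, with $\Gamma_n=n^{\min(a\gamma-1,\,a/2)}$,*
$$c\,n^{1/(3\gamma)}-C\,\Gamma_n\le n\Delta_2\le C\,n^{1/(3\gamma)}-c\,\Gamma_n .$$

(iii) *If $a=1/3$ and $\alpha_0=(1+\sqrt{13})/4\approx1.151$, then $\Delta_2>0$ when $\alpha<\alpha_0$, and $\Delta_2<0$ when $\alpha>\alpha_0$.*

In this model the number of coefficients above the noise level is of order $n^{1/\gamma}$, and it plays the role of $k$. The role of $r$ is played by $\Gamma_n^2$, the order of the number of final regressors whose joint signal is hidden by the noise.

## 4. Examples

**Example 1** (the reported simulations). Zhang, Zou and Carroll (2015) took $m=[3n^{1/3}]$ and $\alpha=0.5,1,1.5$ in (3.1). They found the advantage of KLMA to be clearest for large $\alpha$. Theorem 4 gives the following at every fixed $R^2\in(0,1)$.

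| $\alpha$ | Risk difference for large $n$ | Better estimator |
|---|---|---|
| 0.5 | $\Delta_2>0$ | MMA |
| 1 | $\Delta_2\asymp n^{-8/9}$ | MMA |
| 1.5 | $-\Delta_2\asymp n^{-5/6}$ | KLMA |

The advantage seen at $\alpha=1$ in their Figure 2 must therefore eventually reverse. The theorem does not locate the reversal, which may come late because it is driven by a term of order $n^{1/9}$.

**Example 2** (proportional dimensions). Suppose $k,r,\nu\ge\varepsilon n$, let $n$ be large, and let constants depend on $\varepsilon$. With $u=d/\sqrt n$, we have $A\asymp un^{-1/6}+u^2$ and $B\asymp\log(1+u)$. Every $d\in[2,c\sqrt n]$ thus dominates MMA on $\mathcal M_k$, and no $d\in[C\sqrt n,2\nu/3]$ does. The choice $d=c\sqrt n$ lowers the risk by at least a constant, whereas KLMA lowers it by $O(n^{-1/2})$. So KLMA is itself dominated on $\mathcal M_k$.

**Example 3** (a fixed increase in the penalty). For $\nu\ge6$, taking $d=\nu/3$ replaces the factor 2 in the Mallows penalty by 3. Then $A\asymp k$ and $B\asymp\log(1+r)+r/\nu$. Dominance now requires $r$ to be exponential in $k$, or of order at least $k\nu$. The mild threshold for KLMA depends on its correction being small.

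## 5. Concluding Remarks

For nested normal linear models, the advantage of KLMA over MMA comes from regressors that carry little or no signal. We have found, up to constants, how many are needed for uniform dominance. The threshold has the same order under the KL risk, so exact unbiasedness for that risk does not by itself make KLMA better under it.

We have not computed the constants, so the theorems do not certify a particular small design such as $n=20$. The boundary case $\alpha=\alpha_0$ is not settled. Non-nested candidates and heteroscedastic errors remain open, because the isotonic representation used here is then generally unavailable.

## Appendix: Proofs

In A.1 and A.2 we allow the $\theta_j$ to be independent random variables, independent of $\epsilon$, with $E(\theta_j-E\theta_j)^8\le K$. Constants there may depend on $K$, and they are absolute for fixed $\theta$. Put
$$g_j=Ez_j^2\ge1,\qquad V_l=\sum_{j\le l}g_j,\qquad \delta_k=\sum_{j>k}(g_j-1).$$
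Expanding about $E\theta_j$ shows that $\eta_j$ and $z_j^2-g_j$ have mean zero and fourth moments at most $Cg_j^2$.

A *block* is a maximal interval $I$ on which $\widehat g$ is constant. We use these standard facts (Robertson, Wright and Dykstra (1988), Chapter 1).

* The $\widehat g_j$ are the slopes of the least concave majorant of the partial sums of the $z_j^2$. The value $\widehat g_I$ on a block is the average of the $z_j^2$ over it.
* $\widehat g_j=\min_{i\le j}\max_{l\ge j}(z_i^2+\cdots+z_l^2)/(l-i+1)$.
* $\sum_j(z_j^2-\widehat g_j)f_j\le0$ for every nonincreasing $f$.

By the first fact, $\widehat\ell(t)=\#\{j:\widehat g_j>t\}$ maximizes $\sum_{j\le l}(z_j^2-t)$ over $0\le l\le p$. Likewise, if $\bar g$ is the nonincreasing fit to $g$, then $\ell(t)=\#\{j:\bar g_j>t\}$ maximizes $V_l-tl$.

### A.1. Proof of Theorem 1

Put $u_j=\sum_{s<j}w_s$, so that $0\le u_1\le\cdots\le u_p\le1$, and let $\lambda=\mathrm{RSS}/\{\sigma^2(\nu-d)\}$. Minimizing (2.1) amounts to minimizing $\sum_j(u_j^2z_j^2-2\lambda u_j)$. We have $\sum u_j^2z_j^2\ge\sum u_j^2\widehat g_j$, with equality when $u$ is constant on blocks. The almost surely unique minimizer is therefore $u_j=\min(1,\lambda/\widehat g_j)$.

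The part of $\|\widehat\mu_d-\mu\|^2/\sigma^2$ that depends on $d$ is
$$L(\lambda)=\sum_j(\epsilon_j-u_jz_j)^2=\sum_j\{\epsilon_j^2+u_j^2\widehat g_j-2u_j(1+\eta_j)\}.$$
This is locally Lipschitz in $\log\lambda$, and almost everywhere
$$\frac{\partial L}{\partial\log\lambda}=2\sum_j(\lambda-1-\eta_j)\,u_j1\{\widehat g_j>\lambda\}.$$
Since $u_j1\{\widehat g_j>\lambda\}=1\{\widehat g_j>\lambda\}-(1-\lambda/\widehat g_j)_+$, the expectation of this derivative at fixed $\lambda$ is $2\{(\lambda-1)G(\lambda)+D(\lambda)-N(\lambda)\}$.

Now $\mathrm{RSS}/\sigma^2\sim\chi^2_\nu$ is independent of $z$, and $(\nu-2)E\{f(\chi^2_\nu)/\chi^2_\nu\}=Ef(\chi^2_{\nu-2})$. Hence $\Delta_d=E\{L(e^\omega U)-L(U)\}$ for either risk. Integrating the derivative gives (2.3). Fubini's theorem applies because $0\le u_j\le1$. $\square$

We record three other forms of the terms in (2.3). Let $\pi_\lambda$ be the probability measure with density $\lambda t^{-2}$ on $(\lambda,\infty)$. Its density with respect to $\log t$ is at most one. Since $(1-\lambda/g)_+=\pi_\lambda\{t:t<g\}$,
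$$D(\lambda)=\int N\,d\pi_\lambda.\tag{A.1}$$

Next, $h_j=(1-\lambda/\widehat g_j)_+$ is locally Lipschitz in $z$. Off a null set the blocks are locally constant, and for $j\in I$,
$$z_j\frac{\partial h_j}{\partial z_j}=\frac{2\lambda z_j^2}{|I|\widehat g_I^2}1\{\widehat g_I>\lambda\}\in[0,2].$$
The identity $E\epsilon_jf(z)=E\,\partial f(z)/\partial z_j$ of Stein (1981), applied to $f=h_jz_j$ given $\theta$, yields
$$D(\lambda)=2E\sum_I\frac\lambda{\widehat g_I}1\{\widehat g_I>\lambda\}\ge0.\tag{A.2}$$

Finally, by independence,
$$E(\Lambda-1)G(\Lambda)=\sum_jEF(\widehat g_j),\qquad F(g)=\frac{E[\Lambda(\Lambda-1)1\{\Lambda<g\}]}g\ge-E(1-\Lambda)_+.\tag{A.3}$$

### A.2. Bounds for the three terms

**Lemma 1.** *Let the $\zeta_j$ be independent with mean zero and $E\zeta_j^4\le Cg_j^2$. For any random index $H\in\{0,\ldots,p\}$, however dependent on the $\zeta_j$,*
$$E\Big|\sum_{j\le H}\zeta_j\Big|\le C(EV_H)^{1/2}.$$

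*Proof.* Let $S_v=\max_{l:V_l\le v}|\sum_{j\le l}\zeta_j|$. Doob's inequality gives $ES_v^4\le Cv^2$. Take $v=EV_H$, which we may assume positive. By the Hölder and Markov inequalities, the left side is at most
$$ES_v+\sum_{i\ge0}E[S_{2^{i+1}v}1\{V_H>2^iv\}]\le C\sqrt v\Big(1+\sum_{i\ge0}2^{i/2}2^{-3i/4}\Big).\qquad\square$$

**Lemma 2.** *For $t>0$ and $0<\rho\le1$, let $b(t,\rho)=\#\{j:te^{-\rho}<\bar g_j\le te^\rho\}$. Then*
$$E|\widehat\ell(t)-\ell(t)|\le C\{\rho^{-2}+t\,b(t,\rho)\},\qquad|N(t)|\le C\big[\rho^{-1}+\{t\,b(t,\rho)\}^{1/2}\big].$$
*In particular,*
$$|N(t)|\le C\{1+(tp)^{1/2}\},\qquad D(\lambda)\le C\{1+(\lambda p)^{1/3}\}.\tag{A.4}$$

*Proof.* Write $H=\widehat\ell(t)$, $l_-=\ell(te^\rho)$ and $l_+=\ell(te^{-\rho})$. If $H>l_+$, the maximizing properties of $H$ and $l_+$ give
$$\sum_{l_+<j\le H}z_j^2\ge t(H-l_+)\ge e^\rho(V_H-V_{l_+}).$$
Thus $\sum_{l_+<j\le H}(z_j^2-g_j)\ge\rho W$, where $W=(V_H-V_{l_+})_+$. Lemma 1, started at $l_+$, gives $\rho EW\le C(EW)^{1/2}$. Hence $EW\le C\rho^{-2}$.

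If $H<l_-$, then similarly
$$\sum_{H<j\le l_-}z_j^2\le t(l_--H)\le e^{-\rho}(V_{l_-}-V_H).$$
Lemma 1, run backward from $l_-$, gives $E(V_{l_-}-V_H)_+\le C\rho^{-2}$.

Also $l_-\le\ell(t)\le l_+$ and $V_{l_+}-V_{l_-}\le te^\rho b(t,\rho)$. Therefore
$$E|V_H-V_{\ell(t)}|\le C\{\rho^{-2}+t\,b(t,\rho)\}.$$
The first claim follows because $g_j\ge1$. For the second, write $N(t)=E(\sum_{j\le H}\eta_j-\sum_{j\le\ell(t)}\eta_j)$ and apply Lemma 1 in both directions from $\ell(t)$.

Taking $\rho=1$ gives the first part of (A.4). Each $j$ is counted in $b(t,\rho)$ on an interval of $\log t$ of length $2\rho$, so $\int t\,b(t,\rho)\,d\pi_\lambda\le2\lambda\rho p$. By (A.1) and Jensen's inequality,
$$D(\lambda)\le C\{\rho^{-1}+(\lambda\rho p)^{1/2}\}.\tag{A.5}$$
Now take $\rho=\min\{1,(\lambda p)^{-1/3}\}$. $\square$

**Lemma 3.** *Suppose that, for some $T\ge4$, $C_0\ge1$ and $M>0$,*
$$C_0^{-1}M(t'-t)-1\le\ell(t)-\ell(t')\le C_0M(t'-t)+1\qquad(T\le t\le t'\le2T).$$
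*Then $D(\lambda)\ge c\lambda M^{1/3}$ for $\lambda\le T$ and $M\ge M_0$, where $c$ and $M_0$ depend only on $T$, $C_0$ and $K$.*

*Proof.* For large $M$, Lemma 2 with $\rho=M^{-1/3}$ gives $E|\widehat\ell(t)-\ell(t)|\le C_1M^{2/3}$ on $[5T/4,7T/4]$. Place a grid of spacing $5C_0C_1M^{-1/3}$ in this interval. Adjacent points $t<t'$ satisfy $\ell(t)-\ell(t')\ge4C_1M^{2/3}$.

By Markov's inequality, $\widehat\ell(t)>\widehat\ell(t')$ with probability at least $1/2$. On that event some block has its value in $(t,t']$. The expected number of blocks with values in $(T,2T]$ is thus at least $cM^{1/3}$. Apply (A.2). $\square$

The next lemma gives the gain from the last $r$ regressors, uniformly in the other coefficients. Define
$$Q_r(\lambda)=E\max_{0\le l\le r}\sum_{j\le l}(\epsilon_j^2-\lambda).$$

**Lemma 4.** *Let $\Lambda$ be any positive, square integrable variable independent of $(\theta,\epsilon)$, and put $\kappa=(E\Lambda-1)_++E(\Lambda-1)^2$. For $k+r=p$,*
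$$E\{(\Lambda-1)G(\Lambda)-N(\Lambda)\}\le k\kappa+\delta_k-\tfrac12E[Q_r(\Lambda)1\{\Lambda\ge2/3\}].$$

*Proof.* We have $-N(\lambda)=E\sum_j\eta_j1\{\widehat g_j\le\lambda\}$ and $\eta_j=z_j^2-1-\theta_jz_j$. Given $\theta$ and all the squares $z_i^2$, the mean of $\theta_jz_j$ is $\theta_j|z_j|\tanh(\theta_j|z_j|)\ge0$. The set $\{j:\widehat g_j\le\lambda\}$ is a union of blocks. Hence
$$(\lambda-1)G(\lambda)-N(\lambda)\le E\sum_j\psi(\lambda,\widehat g_j),\qquad
\psi(\lambda,g)=\begin{cases}g-1,&g\le\lambda,\\ \lambda(\lambda-1)/g,&g>\lambda.\end{cases}$$

For $j\le k$, note that $\psi=(\lambda-1)\min(1,\lambda/g)-(\lambda-g)_+$ and $|\min(1,\lambda/g)-\min(1,1/g)|\le|\lambda-1|$. Thus
$$\psi(\lambda,g)\le(\lambda-1)\min(1,1/g)+(\lambda-1)^2,$$
and independence gives $E\psi(\Lambda,\widehat g_j)\le\kappa$.

For $j>k$, we use
$$\psi(\lambda,g)\le\{g-1-\tfrac12(g-\lambda)_+\}1\{\lambda\ge2/3\}.\tag{A.6}$$
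Indeed, $\psi\le0$ when $\lambda<2/3$. When $g>\lambda\ge2/3$, we have $g-1-\psi=(g-\lambda)(g+\lambda-1)/g\ge(g-\lambda)/2$. In the remaining case (A.6) is an equality.

The right side of (A.6) is nondecreasing in $g$. By the min-max formula, $\widehat g_j\le\widetilde g_j$, where $\widetilde g$ is the nonincreasing fit to $z_{k+1}^2,\ldots,z_p^2$ alone. Moreover,
$$E\sum_{j>k}(\widetilde g_j-1)=\delta_k,\qquad\sum_{j>k}(\widetilde g_j-\lambda)_+=\max_{0\le l\le r}\sum_{k<j\le k+l}(z_j^2-\lambda).$$
The maximum has mean at least $Q_r(\lambda)$, because the $z_j^2$ are independent and stochastically no smaller than $\chi_1^2$. Summing over $j$ completes the proof. $\square$

### A.3. The random penalty

Let $2\le d\le2\nu/3$. Then $2/\nu\le x\le\omega\le\min(2x,\log3)$. For $q\in\{\nu,\nu-2\}$ and $\nu\ge3$,
$$E(U-1)^4\le C\nu^{-2},\qquad E\log^2U\le C\nu^{-1},\qquad P\Big\{\frac23\le U\le1-\frac1{4\sqrt\nu}\Big\}\ge c.\tag{A.7}$$
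The first two are standard gamma moment bounds. The probability is positive for each $\nu$, and has a positive limit by the central limit theorem. It follows that
$$\tfrac13\le E\Lambda\le1+3x,\qquad E(\Lambda-1)^4\le Cx^2,\qquad\kappa\le Cx.\tag{A.8}$$

Put $d'=\nu(1-e^{-Y})$. Concavity in $Y$ gives $Ed'\ge d/2$, so
$$E\Lambda(\Lambda-1)=E\frac{q(q+2-\nu+d')}{(\nu-d')^2}\ge\frac{Ed'}{3\nu}\ge\frac x6.\tag{A.9}$$

For $r\ge1$, let $J(\lambda)=\min\{\sqrt r,\,1+1/(\log\lambda)_+\}\ge1$, with $1/0=\infty$.

**Lemma 5.** *For $r\ge1$,*
$$\omega E\{J(\Lambda)+r(1-\Lambda)_+\}\le CB,\qquad\omega E[Q_r(\Lambda)1\{\Lambda\ge2/3\}]\ge cB.$$

*Proof.* We use the relation $\int_0^\omega\min(\sqrt r,1/s)\,ds\asymp\log(1+x\sqrt r)$. Put $Z=\log U$. Since $(1-e^{s+Z})_+\le(|Z|-s)_+$,
$$r\omega E(1-\Lambda)_+\le r\min(\omega E|Z|,EZ^2)\le C\frac r\nu\min(1,x\sqrt\nu).$$
Also $J(e^{s+Z})\le\min(\sqrt r,4/s)+\sqrt r\,1\{s\le2|Z|\}$ for $0<s\le\omega$. Hence
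$$\omega EJ(\Lambda)\le C\log(1+x\sqrt r)+C\sqrt{r/\nu}\,\min(1,x\sqrt\nu).$$
If $r\ge\nu$, the last term is at most a multiple of the second term of $B$. If $r<\nu$, it is at most $C\min(1,x\sqrt r)\le CB$. This proves the first inequality.

For the second, restrict to the event in (A.7), which is independent of $Y$. On it, $2/3\le\Lambda\le1+2Y$. With $l=\min(r,\lceil Y^{-2}\rceil)$ we have $2Yl\le3\sqrt l$. So, given $Y$ and $U$,
$$Q_r(\Lambda)\ge E(\chi_l^2-l-3\sqrt l)_+\ge c\sqrt l\ge c\min(\sqrt r,1/Y).$$
The middle inequality again follows from positivity and the central limit theorem. Integrating over $Y$ gives a multiple of the first term of $B$.

If also $Y\le1/(8\sqrt\nu)$, then $Q_r(\Lambda)\ge r(1-\Lambda)\ge cr/\sqrt\nu$. Integrating over these $Y$ gives a multiple of the second term. $\square$

### A.4. Proof of Theorem 2

*Upper bound.* Let $\mu\in\mathcal M_k$. A block lying within the first $k$ coordinates, or within the last $r$, is also a block of the fit to those coordinates alone. At most one block meets both sets. By (A.2),
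$$D\le D_1+D_2+2,$$
where $D_1$ and $D_2$ refer to the two separate problems. By (A.4), $ED_1(\Lambda)\le Ck^{1/3}$.

In the second problem every $g_j$ equals one. Lemma 1, and Lemma 2 with $\rho=\min(1,|\log t|)/2$, show that its function $N_2$ satisfies
$$|N_2(t)|\le C\min(\sqrt r,1+|\log t|^{-1}).$$
For $t\ge\lambda$, this is at most $CJ(\lambda)^{1/2}(1+|\log t|^{-1})^{1/2}$. Then (A.1) gives $D_2(\lambda)\le CJ(\lambda)^{1/2}$. By Jensen's inequality and Lemma 5, $\omega ED_2(\Lambda)\le C(xB)^{1/2}$.

Combining these bounds with Theorem 1, Lemmas 4 and 5, and (A.8),
$$\Delta_d\le CA+C(xB)^{1/2}-cB.$$
Since $x\le A$, the middle term is absorbed by the other two after changing the constants.

*Lower bound.* Choose $\mu\in\mathcal M_k$ such that
$$g_j=1+\theta_j^2=T\Big(2-\frac{j-1}k\Big),\qquad j\le k,$$
where $T\ge4$ will be a large absolute constant. Then $\bar g=g$. Until $T$ is fixed, $C$ does not depend on it. By (A.8),
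$$E[\Lambda^21\{\Lambda\ge T/2\}]\le Cx^2T^{-2},\qquad P(\Lambda\ge T/2)\le Cx^2T^{-4}.$$

For large $T$, (A.9) then gives $F(g)\ge x/(12g)$ for all $g\ge T/2$. Apply Lemma 2 with $\rho=1/2$ at $t=T/2$ and $t=4T$, where $b=0$. It shows that the expected number of $j\le k$ with $\widehat g_j\notin(T/2,4T]$ is at most $C$. By (A.3),
$$E(\Lambda-1)G(\Lambda)\ge\frac{xk}{48T}-C-rE(1-\Lambda)_+.\tag{A.10}$$

For $\lambda\le T/2$, apply Lemma 2 with $\rho=1/2$ and, if $\lambda>1$, also with $\rho=\min(1/2,\log\lambda)$. This gives $N(\lambda)\le CJ(\lambda)$. For $\lambda>T/2$, we have $\lambda b(\lambda,1/2)\le4Tk$, so $N(\lambda)\le C(Tk)^{1/2}$. Hence
$$EN(\Lambda)\le CEJ(\Lambda)+CxkT^{-3}.\tag{A.11}$$

Fix $T$ so large that the last term is at most $xk/(96T)$ and $E[\Lambda1\{\Lambda\le T\}]\ge1/4$. On $[T,2T]$ we have $\ell(t)=\lceil k(2-t/T)\rceil$, so Lemma 3 applies with $M=k$. Using $D\ge0$ when $k<M_0$, we obtain
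$$ED(\Lambda)\ge ck^{1/3}-C.\tag{A.12}$$

Insert (A.10)–(A.12) in (2.3). Since $J\ge1$,
$$\Delta_d\ge cA-C\omega E\{J(\Lambda)+r(1-\Lambda)_+\}\ge cA-CB$$
by Lemma 5. $\square$

### A.5. Proof of Theorem 3

Let $\phi(r)=\sqrt r+r/\sqrt\nu$. For $d=2$, we have $\nu A\asymp k^{1/3}+k/\nu$. Treating $r\le\nu$ and $r>\nu$ separately gives $\nu B\asymp\phi(r)$. Moreover,
$$k^{1/3}+\frac k\nu\le\phi(r_*)\le k^{1/3}+\frac{k^{1/2}}{\nu^{1/4}}+\frac{k^{2/3}}{\nu^{1/2}}+\frac k\nu\le3\Big(k^{1/3}+\frac k\nu\Big),$$
because the two middle terms are weighted geometric means of the outer ones. The ratio $\phi(sr_*)/\phi(r_*)$ is at least $\sqrt s$ for $s\ge1$, and at most $\sqrt s$ for $s\le1$. Part (i) now follows from Theorem 2.

For (ii), Theorem 1, Lemmas 4 and 5, and (A.4) give
$$\nu\Delta_2\le C(p^{1/3}+k/\nu+\delta_k)-c\phi(r).$$
We have $p^{1/3}\le k^{1/3}+r^{1/3}$, and $r^{1/3}\le C_\varepsilon+\varepsilon\sqrt r$ for any $\varepsilon>0$. Since $k\ge1$, the upper bound follows. The lower bound follows from (2.3), using $0\le G\le p$, $E|\Lambda-1|\le C\nu^{-1/2}$, $D\ge0$ and $EN(\Lambda)\le C\sqrt p$. $\square$

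### A.6. Proof of Theorem 4

*Reduction.* Index the optional coordinates by $j=2,\ldots,m$, and put $\tau_j=\sum_{l>j}\beta_l^2$. Apply Gram-Schmidt to the regressors and condition on them successively. The variables $v_j^{\mathrm T}X_j\sim\chi_{n-j+1}$ and $v_j^{\mathrm T}X_l\sim\mathrm{Normal}(0,1)$, $l>j$, are then seen to be mutually independent.

Thus the $\theta_j$ are independent, each distributed as $\beta_j\chi_{n-j+1}$ plus an independent $\mathrm{Normal}(0,\tau_j)$ variable. By Gaussian concentration, the $\theta_j-E\theta_j$ are uniformly sub-Gaussian, so A.1 and A.2 apply.

Also, $\mathrm{RSS}\sim(1+\tau_m)\chi^2_\nu$ is independent of $(\theta,\epsilon)$, and the loss outside the largest model does not depend on $d$. So (2.3) holds with
$$\Lambda=(1+\tau_m)e^YU,\qquad\omega\asymp n^{-1},$$
apart from a factor $(1+\tau_m)^{-1}\to1$ for the KL risk. For this $\Lambda$ we still have $E\Lambda(\Lambda-1)\ge1/(3\nu)$ and $E(1-\Lambda)_+\le Cn^{-1/2}$.

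Put $M=(n\beta_1^2)^{1/\gamma}$ and $\delta=g_m-1$. Since $g_j=1+(n-j+1)\beta_j^2+\tau_j$ and $\tau_j\le Cj\beta_j^2$, uniformly over the relevant $j$,
$$g_j-1=\{1+o(1)\}(M/j)^\gamma,\qquad g_j-g_{j+1}\asymp nj^{-\gamma-1}.\tag{A.13}$$
In particular, $\bar g=g$, $\delta\asymp n^{1-a\gamma}$ and $\tau_m=o(\delta)$. Call a quantity *negligible* if it is $O(n^{-s})$ for every $s$.

*Part* (i). Here $\min_j|Ez_j|$ grows like a positive power of $n$, and $\max_j|Ez_j|=O(\sqrt n)$. Outside an event of negligible probability, all $\widehat g_j$ lie in $[3,n^2]$ and $\Lambda\in[1/2,2]$.

Since $E[\Lambda^21\{\Lambda\ge3\}]$ is negligible, $F\ge0$ on $[3,\infty)$ for large $n$. By (A.3), the negative part of $E(\Lambda-1)G(\Lambda)$ is negligible. By the Cauchy-Schwarz inequality, so is $EN(\Lambda)=-E\sum_j\eta_j1\{\widehat g_j\le\Lambda\}$. But (A.2) gives $ED(\Lambda)\ge cn^{-2}$. Hence $\Delta_2>0$.

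*Part* (ii). Now $\delta$ is bounded. Put $\Gamma=\min(\delta^{-1},\sqrt m)\asymp\Gamma_n$. It suffices to prove
$$ED(\Lambda)\asymp M^{1/3},\qquad-C\Gamma\le E\{(\Lambda-1)G(\Lambda)-N(\Lambda)\}\le C-c\Gamma.\tag{A.14}$$

*Step 1: the order of $D$.* Fix $T\ge4$ larger than $\sup_ng_m$. By (A.13), the gaps between consecutive $g_j$ that meet $[T,2T]$ have length of order $1/M$. Lemma 3 gives $ED(\Lambda)\ge cM^{1/3}$.

For the upper bound, split (A.1) according to $u=\log t$ and apply Lemma 2.

* On $|u|\le m^{-1/2}$, we have $|N|\le C\sqrt m$. The contribution is $O(1)$.
* On $u<-m^{-1/2}$, take $\rho=\min(1,|u|)/2$, so that $b=0$. The contribution is $O(\log m)$.
* On $s\le u\le2s$, for dyadic $s\in[m^{-1/2}/2,1]$, take $\rho=\min(s/2,s^{2/3}M^{-1/3})$. Only indices with $\log g_j>s/2$ enter $b$, and there are at most $CM/s$ of them. Thus $\int_s^{2s} b\,du\le C\rho M/s$. By the Cauchy-Schwarz inequality, the contribution is at most $C\{s/\rho+(\rho M)^{1/2}\}\le C\{1+(sM)^{1/3}\}$.
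* On $u\ge2$, take $\rho=M^{-1/3}$. At most $CM$ indices enter $b$. As in (A.5), the contribution is at most $C(1+\sqrt\lambda)M^{1/3}$.

Summing gives $ED(\Lambda)\le C(M^{1/3}+\log m)\le CM^{1/3}$.

*Step 2: the upper bound on the other terms.* Apply Lemma 4 with $r=\lfloor\varepsilon\Gamma^2\rfloor$, where $\varepsilon\le1/4$. Since $\gamma\ge2$,
$$k\kappa\le Cm(\tau_m+n^{-1})\le C.$$
Since $r\le m/4$, (A.13) gives $\delta_k+r\tau_m\le Cr\delta\le C(\varepsilon r)^{1/2}$.

The event $2/3\le\Lambda\le1+\tau_m$ has probability at least $c$. On it,
$$Q_r(\Lambda)\ge E(\chi_r^2-r)_+-r\tau_m\ge c\sqrt r-r\tau_m.$$
The bound of Lemma 4 is therefore at most $C+C(\varepsilon r)^{1/2}-c\sqrt r$. Fixing $\varepsilon$ small gives the upper bound $C-c\Gamma$.

*Step 3: the lower bound on the other terms.* If $\delta\le m^{-1/2}$, then (A.3) and (A.4) give the lower bound $-Cmn^{-1/2}-C\sqrt m\ge-C\Gamma$.

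Otherwise put $t_0=1+\delta/2$. Since $\tau_m=o(\delta)$ and $n\delta^2\ge cn^{1-a}$, chi-squared tail bounds make $E[\Lambda^21\{\Lambda\ge t_0\}]$ negligible. Hence $F\ge0$ on $[t_0,\infty)$.

Choose $\rho\le1$ of order $\delta$ with $t_0e^\rho<g_m$. Then $b(t,\rho)=0$ for all $t\le t_0$, and Lemma 2 gives
$$\sup_{t\le t_0}|N(t)|\le C\delta^{-1},\qquad E\#\{j:\widehat g_j\le t_0\}\le C\delta^{-2}.$$
By (A.4), the contribution of $\Lambda>t_0$ to $EN(\Lambda)$ is negligible. With (A.3), we obtain the lower bound $-Cn^{-1/2}\delta^{-2}-C\delta^{-1}\ge-C\Gamma$. This proves (A.14).

*Part* (iii). For $\alpha<1$, use (i). For $\alpha\ge1$, use (ii) and note that $a/2=1/6>1/(3\gamma)$. The sign is then determined by comparing $\gamma/3-1$ with $1/(3\gamma)$. The former is larger exactly when $\gamma^2-3\gamma-1>0$, that is, when $\alpha>(1+\sqrt{13})/4$. $\square$

## References

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826-1856.

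Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33-73.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175-1189.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. *Quant. Econom.* **5**, 495-530.

Hurvich, C. M. and Tsai, C. L. (1989). Regression and time series model selection in small samples. *Biometrika* **76**, 297-307.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361-379.

Ma, Z., Foster, D. and Stine, R. (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083-1104.

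Peng, J. (2024). Model averaging: A shrinkage perspective. *Electron. J. Statist.* **18**, 3535-3572.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. *J. Amer. Statist. Assoc.*; arXiv:2309.13239.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley, New York.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114**, 697-712.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *J. Econometrics* **156**, 277-283.

Xu, W. and Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

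Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528-555.

Zhang, X., Ullah, A. and Zhao, S. (2016). On the dominance of Mallows model averaging estimator over ordinary least squares estimator. *Econom. Lett.* **142**, 69-73.

Zhang, X., Zou, G. and Carroll, R. J. (2015). Model averaging based on Kullback-Leibler distance. *Statist. Sinica* **25**, 1583-1598.

Zhang, X., Zou, G., Liang, H. and Carroll, R. J. (2020). Parsimonious model averaging with a diverging number of parameters. *J. Amer. Statist. Assoc.* **115**, 972-984.
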